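# Universal Linear Prediction in Noise: A Short Proof of a Corrected Tail Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Chernoff-type bound of Zeitler and Singer on the regret of linear least squares prediction of a bounded individual sequence in bounded, zero-mean i.i.d. noise is revisited. It is shown that the bound, as printed, can fail for asymmetric noise, and a corrected bound is given a short, self-contained proof. The corrected bound keeps the original regret threshold and, for higher orders, the eigenvalue condition. It replaces the moment generating function $M(\theta)$ by $\max\{M(\theta),M(-\theta)\}$, carries a factor $2p$ for predictors of order $p$, and has a larger constant in the exponent. For symmetric noise, it implies the printed bound for all sufficiently long sequences.

**Index Terms:** Prediction, least squares, noise, regret, Chernoff bound

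## 1. INTRODUCTION

Suppose that a bounded deterministic sequence $x[1],\dots,x[n]$ is to be predicted from its noisy past, while the squared error is measured against the clean samples. Without noise, a sequential predictor can come within $O(p\ln n)$ of the regularized loss of the best linear predictor of order $p$ [1, 2, 3]. Noisy observations were studied for binary sequences in [4], and for real-valued sequences by Zeitler and Singer [5]. Their two theorems, one scalar and one of order $p$, state that the predictor of [3] exceeds its logarithmic regret bound by $n\epsilon$ only with exponentially small probability. Related results on competitive prediction and filtering in noise appear in [6, 7].

The proof in [5] bounds a sum $\sum_t v[t]d[t]$, where $v[t]$ is the noise and $|d[t]|\le C$, by $C\sum_t v[t]$. This step is invalid because the noise takes both signs. A martingale inequality cannot be substituted directly, since $d[t]$ involves the batch predictor and so depends on future noise. In fact, both printed theorems are false in general (Section 2.3).

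In this paper, we prove corrected versions. They differ from the printed ones by a two-sided moment generating function, a factor $2p$, and a better constant. The counterexample forces a change of the first kind. We have not determined whether the factor $2p$ can always be removed, but Corollary 1 gives conditions under which the printed inequality is recovered exactly.

The proof rests on two observations. First, the noise term is affine in the batch coefficients, so it suffices to control it at $2p$ fixed points. Second, one quadratic form yields both the logarithmic regret and all the required bounds on the predictors. This replaces the two results that [5] imports from [3], its lemma on the batch predictor, and its eigenvector expansion. No covering argument or self-normalized inequality (see, e.g., [8]) is needed.

The individual tools are known. The splitting of the regret into a noisy-data regret and a noise term is from [5]. The telescoping argument is the standard one for the Vovk–Azoury–Warmuth predictor [1, 2], [9, Ch. 11]. Passing to extreme points is a familiar device in learning theory [10], and the conditional Chernoff argument goes back to Hoeffding and Azuma [11, 12].

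## 2. LINEAR PREDICTION FROM NOISY OBSERVATIONS

Throughout, $x[t]$ is deterministic with $|x[t]|<A_x$, and $z[t]=x[t]+v[t]$, where the $v[t]$ are i.i.d. with mean zero and $|v[t]|<A_v$ a.s. We write $A=A_x+A_v$ and set $z[t]=0$ for $t\le0$, as the formulas of [5] presuppose. For $\delta>0$, let

$$
u_t=[z[t-1],\dots,z[t-p]]^T,\qquad V_t=\delta I+\sum_{k=1}^t u_ku_k^T,\qquad b_t=\sum_{k=1}^t z[k]u_k .
$$

The sequential and batch coefficient vectors, called $\tilde a[t-1]$ and $\tilde w^*$ in [5], are

$$
a_t=V_t^{-1}b_{t-1},\qquad w=V_n^{-1}b_n .
$$

The sequential prediction $\hat x[t]=a_t^Tu_t$ depends only on the samples before time $t$. The regret on the clean sequence and its threshold are

$$
D_n=\sum_{t=1}^n(x[t]-\hat x[t])^2-\sum_{t=1}^n(x[t]-w^Tu_t)^2-\delta\|w\|^2,\qquad
B_n=pA^2\ln\Big(1+\frac{nA^2}{\delta}\Big).
$$

With $M(\theta)=E[e^{\theta v[1]}]$, the inequality printed in [5] for $\epsilon,\theta>0$ is

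$$
P\{D_n\ge B_n+n\epsilon\}\le\exp\{-n[\theta\epsilon'-\ln M(\theta)]\}. \tag{1}
$$

Its scalar and $p$th-order theorems take, respectively,

$$
\epsilon'=\frac{\epsilon}{2A(2+A^2/\delta)}\qquad\text{and}\qquad \epsilon'=\frac{\epsilon\lambda_\infty}{4p^2A^3}, \tag{2}
$$

where $\lambda_\infty$ is the eigenvalue bound described in Section 2.2. Our bounds use

$$
\bar M(\theta)=\max\{M(\theta),M(-\theta)\},
$$

which equals $M(\theta)$ for symmetric noise.

### 2.1. Scalar Linear Prediction

**Theorem 1.** *Let $p=1$ and $W=\max\{1,A/\sqrt\delta\}$. Then, for all $n\ge1$ and $\epsilon,\theta>0$,*

$$
P\{D_n\ge B_n+n\epsilon\}\le2\exp\Big\{-n\Big[\frac{\theta\epsilon}{4AW}-\ln\bar M(\theta)\Big]\Big\}.
$$

Since the noise is bounded with mean zero, $\ln\bar M(\theta)=O(\theta^2)$. The bracket is therefore positive for small $\theta$, and the probability decays exponentially in $n$ for every $\epsilon>0$. Moreover, $W<1+A^2/(2\delta)$, so $\epsilon/(4AW)$ exceeds the first constant in (2).

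We prove the main step for arbitrary $p$, so that it also serves for Theorem 2.

**Lemma 1.** *Fix $W>0$, and let $\mathcal E$ be the event that $\|w\|_1\le W$ and $|\hat x[t]|\le AW$ for all $t\le n$. Then, for all $\epsilon,\theta>0$,*

$$
P(\{D_n\ge B_n+n\epsilon\}\cap\mathcal E)\le2p\exp\Big\{-n\Big[\frac{\theta\epsilon}{4AW}-\ln\bar M(\theta)\Big]\Big\}.
$$

*Proof:* Define

$$
Q_t=b_t^TV_t^{-1}b_t=\max_{y\in\mathbb R^p}\,(2y^Tb_t-y^TV_ty),\qquad h_t=u_t^TV_t^{-1}u_t .
$$

Choosing $y=a_t$ in the maximum for $Q_{t-1}$, and expanding $b_t=b_{t-1}+z[t]u_t$ in $Q_t$, gives

$$
Q_{t-1}\ge a_t^TV_ta_t+\hat x[t]^2,\qquad Q_t=a_t^TV_ta_t+2z[t]\hat x[t]+z[t]^2h_t . \tag{3}
$$

Hence $\hat x[t]^2-2z[t]\hat x[t]+Q_t-Q_{t-1}\le A^2h_t$. Since $V_{t-1}=V_t-u_tu_t^T$,

$$
h_t=1-\frac{\det V_{t-1}}{\det V_t}\le\ln\frac{\det V_t}{\det V_{t-1}} .
$$

Summing over $t$, with $Q_0=0$, $\det V_0=\delta^p$ and $\det V_n\le(\operatorname{tr}V_n/p)^p\le(\delta+nA^2)^p$, we obtain

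$$
\sum_{t=1}^n(\hat x[t]^2-2z[t]\hat x[t])+Q_n\le B_n. \tag{4}
$$

Now expand the squares in $D_n$, using $x[t]=z[t]-v[t]$ and $2w^Tb_n-w^TV_nw=Q_n$. The result is the left side of (4) plus $2X(w)$, where

$$
X(y)=\sum_{t=1}^n v[t]\,(\hat x[t]-y^Tu_t).
$$

Thus $D_n\ge B_n+n\epsilon$ implies $X(w)\ge n\epsilon/2$. On $\mathcal E$, the vector $w$ is a convex combination of the $2p$ points $\pm We_1,\dots,\pm We_p$, where the $e_i$ are the coordinate vectors. As $X$ is affine, one of these points $y$ also satisfies $X(y)\ge n\epsilon/2$.

Fix any one of the $2p$ points $y$, and let $c_t$ be $(\hat x[t]-y^Tu_t)/(2AW)$ clipped to $[-1,1]$. On $\mathcal E$ no clipping occurs, so $X(y)=2AW\sum_tc_tv[t]$. Since $c_t$ is determined by $v[1],\dots,v[t-1]$ and $M$ is convex,

$$
E\big[e^{\theta c_tv[t]}\,\big|\,v[1],\dots,v[t-1]\big]=M(\theta c_t)\le\bar M(\theta).
$$

Iterating gives $E[\exp(\theta\sum_tc_tv[t])]\le\bar M(\theta)^n$. By Markov's inequality,

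$$
P\Big\{\sum_{t=1}^nc_tv[t]\ge\frac{n\epsilon}{4AW}\Big\}\le e^{-n\theta\epsilon/(4AW)}\,\bar M(\theta)^n .
$$

A union bound over the $2p$ points proves the lemma. ∎

The same quadratic form bounds the predictors. We have $2z[k]\,y^Tu_k-(y^Tu_k)^2\le z[k]^2$ and $u_1=0$, so the maximum defining $Q_t$ is at most $\sum_{k=2}^tz[k]^2$. Together with (3), this gives, for every $p$,

$$
a_t^TV_ta_t+\hat x[t]^2\le\sum_{k=2}^{t-1}z[k]^2,\qquad w^TV_nw\le\sum_{k=2}^nz[k]^2. \tag{5}
$$

*Proof of Theorem 1:* Here $V_t=\delta+\sum_{k<t}z[k]^2$. By (5), $|a_t|\le1$, so $|\hat x[t]|\le AW$. Also by (5), $w^2V_n\le(V_n-\delta)+A^2\le W^2V_n$. Hence $\mathcal E$ holds a.s., and Lemma 1 applies. ∎

### 2.2. Linear Prediction of Order p

Let $R^k=V_{k+1}-\delta I$, which is the matrix $R^k_{zz}$ of [5]. There it is assumed that the smallest eigenvalue of $R^k/k$ is at least $\lambda_\infty>0$. Since $R^k$ has rank at most $k$, this is possible only for $k\ge p$, and its use in [5] at $k=n-1$ requires $n>p$. Accordingly, let $\Lambda$ be the event that the eigenvalue bound holds for $p\le k<n$.

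**Theorem 2.** *Let $n>p$ and $W=A\sqrt{p/\lambda_\infty}$. Then, for all $\epsilon,\theta>0$,*

$$
P(\{D_n\ge B_n+n\epsilon\}\cap\Lambda)\le2p\exp\Big\{-n\Big[\frac{\theta\epsilon}{4AW}-\ln\bar M(\theta)\Big]\Big\}.
$$

*In particular, if the eigenvalue condition holds a.s., the right side bounds $P\{D_n\ge B_n+n\epsilon\}$.*

*Proof:* Suppose that $\Lambda$ holds. For $p<t\le n$ we have $V_t\succeq(t-1)\lambda_\infty I$, so (5) shows that $\|a_t\|^2$ and $\|w\|^2$ are at most $A^2/\lambda_\infty$. Their $\ell_1$ norms are then at most $W$, and $|\hat x[t]|\le AW$ for these $t$.

The last diagonal entry of $R^p$ is $z[1]^2$, so $p\lambda_\infty<A^2$, that is, $W>p$. For $t\le p$, (5) therefore gives $\hat x[t]^2\le pA^2\le A^2W^2$. Thus $\mathcal E$ holds, and Lemma 1 applies. ∎

Under the eigenvalue condition, $\epsilon/(4AW)$ exceeds the second constant in (2) by the factor $pW>p^2$. The gain in the constants lets us return to the printed inequality.

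**Corollary 1.** *In the setting of Theorem 1, or of Theorem 2 with $P(\Lambda)=1$, inequality (1) holds as printed whenever*

$$
n\Big[\theta\Big(\frac{\epsilon}{4AW}-\epsilon'\Big)-\ln\frac{\bar M(\theta)}{M(\theta)}\Big]\ge\ln(2p). \tag{6}
$$

*For each $\epsilon>0$, it holds in the following cases:*

1. *for symmetric noise, every fixed $\theta>0$, and all sufficiently large $n$;*
2. *for any admissible noise, every sufficiently small fixed $\theta>0$, and all sufficiently large $n$;*
3. *for symmetric noise and $n>p\ge2$, whenever the right side of (1) is at most $1/2$.*

*Proof:* Condition (6) says that our bound is at most the right side of (1). Cases 1 and 2 follow because $\epsilon/(4AW)>\epsilon'$, while $\ln(\bar M(\theta)/M(\theta))$ is zero for symmetric noise and $O(\theta^2)$ in general. In case 3, call the right side of (1) $\beta$. Since $\ln M(\theta)\ge0$ and $pW>p^2$, our bound is at most $2p\,\beta^{pW}\le2p\,2^{1-p^2}\beta\le\beta$. ∎

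### 2.3. A Counterexample to the Printed Bound

In this section, we show that (1) fails for both constants in (2). Take $p=1$, $\delta=1$, $q=1/1000$, and $x[t]=1-2q$ for all $t$. Let the noise equal $2q$ with probability $1-q$, and $-2(1-q)$ with probability $q$. It has mean zero, and we may take $A_x=1$ and $A_v=2$. Since $z[t]=\pm1$, the eigenvalue condition holds surely for all $k\ge1$ with $\lambda_\infty=1$, and $V_t=t$.

Let $n=2m+1$ with $m\ge3$. Consider the outcome

$$
z[1]=\dots=z[m+1]=-1,\qquad z[t]=-z[t-1]\quad(m+2\le t\le n),
$$

which has probability at least $q^n$. Here $b_t=t-1$ for $1\le t\le m+1$ and $b_t=n-t$ afterwards, so $w=0$.

The predictions $\hat x[t]=z[t-1]b_{t-1}/t$ are nonpositive for $t\le m+1$, and at most $-1/2$ for $4\le t\le m+1$. From $t=m+2$ on, they start negative, alternate in sign and decrease in magnitude, so these remaining terms have a nonpositive sum. Therefore

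$$
D_n=\sum_{t=1}^n\hat x[t]^2-2(1-2q)\sum_{t=1}^n\hat x[t]\ge(1-2q)(m-2).
$$

Take $\epsilon=1/3$. Since $B_n=O(\ln n)$, for all large odd $n$ we have

$$
P\{D_n\ge B_n+n\epsilon\}\ge1000^{-n}>e^{-7n}.
$$

On the other hand, the constants in (2) are $1/198$ and $1/324$, and $M(\theta)\le e^{\theta/500}$. In both cases the right side of (1) is at most $e^{-n\theta/1000}$. Hence (1) fails for every $\theta\ge7000$ and all large odd $n$.

The example works equally well for smaller $q$. Consequently, (1) cannot be repaired for all $\theta$ by a constant prefactor, or by any smaller $\epsilon'>0$ chosen independently of the noise distribution: take $2q<\epsilon'$ and let $\theta\to\infty$. The lower tail of the noise must enter the bound.

## 3. CONCLUSION

The tail bound printed in [5] is false in general, because negative noise samples can also cause large regret. Its intended conclusion is nevertheless correct. For bounded zero-mean i.i.d. noise, and under the eigenvalue condition when $p>1$, the regret exceeds the logarithmic threshold by $n\epsilon$ only with exponentially small probability. The proof needs one telescoping sum and a Chernoff bound at $2p$ fixed points.
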